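# A Threshold for Full Relay Gain in the MIMO Broadcast Relay Channel at High SNR

Claude

*Autonomous unpublished manuscript*

*Abstract*—A two-antenna source serves two single-antenna users over an invertible Gaussian channel. A multiple-antenna relay sends both users the same message over a noiseless link of rate $R_0$. Razaghi and Caire stated that, at high SNR, the relay enlarges the capacity region by $R_0$ bits that can be divided freely between the users. We show that this fails for large $R_0$, and we give an explicit threshold $R^\star$. For $R_0\le R^\star$, the enlarged region is the capacity region to within $O(1/\mathrm{SNR})$. For $R_0<R^\star$, if the relay hears the signals of both users, the sum capacity grows by exactly $R_0$ above a finite SNR. For $R_0>R^\star$ with $R_0\ge\log_2(5/4)\approx0.32$, no code attains the full gain in the high-SNR limit. The restriction $R_0\ge\log_2(5/4)$ is needed only on an explicit bounded set of normalized channels, where we locate the threshold to within $0.094$ bit. For $K$ users and $K$ source antennas, we find the exact threshold when the relay has one antenna, or is stronger than all the users together.

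## I. INTRODUCTION

A shared relay link of rate $R_0$ adds at most $R_0$ bits to the sum capacity of a Gaussian broadcast channel. This paper asks when it adds that much.

Razaghi and Caire [1] stated that, for almost every channel with two source antennas and two relay antennas, quantize-and-forward attains the full gain as the noise vanishes, along the whole boundary of the capacity region. They place no restriction on $R_0$. Section III shows that a restriction is necessary on every invertible channel.

Theorem 1 determines the range of $R_0$ in which their region can be approached by any strategy, apart from a gap of at most $0.094$ bit on a bounded set of normalized channels. It also strengthens the conclusion up to the threshold. The asymptotic statement becomes an explicit finite-SNR bound. Strictly below the threshold, and under a nondegeneracy condition, it becomes an exact sum-capacity formula at sufficiently high SNR.

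### A. Dithers and Matrix SNR

Our source uses lattice dirty-paper coding and lets an additional message select the dither. The relay decodes only this message and forwards it. Once the users know the dither, they decode at the rates they had without the relay.

For the converse, we show that full gain forces the relay message to be almost determined by the transmitted signal. We then bound how much such information the relay can extract, by studying the equivocation of the messages as a function of a matrix SNR.

We use three known results. Logarithms are to base two, and $\log^+x=\log\max\{1,x\}$.

*Lemma 1 ([2, Theorem 2]):* For any finite set of positive numbers $t$, there are sequences of lattices $\Lambda(t)\subset\mathbb C^n\cong\mathbb R^{2n}$ with $\Lambda(t')\subseteq\Lambda(t)$ for $t'\ge t$. Each is Rogers-good and Poltyrev-good, with second moment per complex dimension tending to $t$.

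Thus the Voronoi cell of $\Lambda(t)$ has volume $(\pi et)^n2^{o(n)}$ and lies in a ball of radius $\sqrt{nt}\,(1+o(1))$. For fixed $\nu<t$, a $\mathcal{CN}(0,\nu I)$ vector leaves the cell with exponentially small probability.

*Lemma 2 ([3]; [4, Lemma 4]):* Let $Y,Y'$ be conditionally independent $\mathcal N(X,I_m)$ vectors given $X$, and let $J$ be a finite-valued function of $Y$. With entropies in nats,
$$H(J|Y')\le H(J|X)+\sqrt{2mH(J|X)}.$$

*Lemma 3 ([5]; see also [6]):* Let $X$ be a finitely supported real random vector, and let $Z$ be an independent standard Gaussian vector. Then $B\mapsto I(X;B^{1/2}X+Z)$ is concave on the positive semidefinite matrices.

Lemmas 2 and 3 apply to complex vectors by separating real and imaginary parts.

### B. Related Work

Inner bounds for broadcast relay channels, and capacity results for special classes, appear in [7], [8]. For general Gaussian broadcast networks, the schemes of [9] and [10] come within a constant of the cut-set bound. Those results cover every $R_0$, but their gaps do not vanish at high SNR, so they do not decide whether the full gain is attained. Converses stronger than the cut-set bound are known for a single destination [3], [4], [11]. Our converse also uses the fact that the destinations decode separately.

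Our strategy is a form of partial decode-and-forward [12]. It builds on dithered lattice codes and lattice dirty-paper coding [13], [14], and on decoding a combination of lattice points [2], [15], with the lattices scaled to the channel gains as in [16]. The precoder and the noise correlation in Section IV-B come from the solution of the broadcast sum-capacity problem [17]–[19].

## II. MIMO BROADCAST CHANNEL WITH A SHARED RELAY LINK

There are $K$ source antennas, $K$ single-antenna users, and $r$ relay antennas. The users and the relay receive
$$Y=H^*X+Z,\qquad Y_r=G^*X+Z_r .$$
Here $H$ is invertible, and all noises are independent $\mathcal{CN}(0,N)$. The setting of [1] is $K=r=2$.

A code of length $n$ maps independent uniform messages $W=(W_1,\dots,W_K)$ to an input block. Its power, averaged over messages and time, is at most $P$. The relay maps its received block to an index $J$ taking at most $2^{nR_0}$ values. User $k$ decodes $W_k$ from its own block and $J$.

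Let $\mathcal C(R_0)$ be the capacity region under average error probability, and let $C_\Sigma(R_0)$ be the sum capacity. The region of [1, Eq. (5)] is
$$\mathcal E(R_0)=\mathcal C(0)+\Big\{\Delta\in\mathbb R_+^K:\ \sum_k\Delta_k\le R_0\Big\}.$$
Two regions are *within* $\epsilon$ if the map $R_k\mapsto\max\{R_k-\epsilon,0\}$ sends each into the other. High SNR means $N\to0$ with $H,G,P,R_0$ fixed.

Put
$$V=H^*X/\sqrt N,\quad A=G^*(H^*)^{-1},\quad S=A^*A,\quad \Omega=(H^*H)^{-1},\quad \rho=P/N .$$
After rescaling the outputs, the channel becomes
$$Y_k=V_k+Z_k,\qquad Y_r=AV+Z_r,\qquad \operatorname{tr}(\Omega Q_V)\le\rho. \tag{1}$$
The noises now have unit variance, and $Q_V$ is the time average of $\mathbb E[VV^*]$. We work with (1) from here on.

For $K=2$, label the users so that $s_1=S_{11}\ge s_2=S_{22}$, and let $c=|S_{12}|$. Define
$$q=s_1-\frac{c^2}{s_2},\qquad 
\tau=\begin{cases}s_2,& c\ge s_2,\\[2pt] \dfrac{\det S}{s_1+s_2-2c},& c<s_2,\end{cases}$$
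where a ratio with denominator $s_2=0$ is read as zero. The threshold is
$$R^\star=\log\max\{1,\ \det S,\ q,\ \tau\}. \tag{2}$$
Call the channel *exceptional* if
$$s_2>1\quad\text{and}\quad s_1+s_2-2<c^2<1. \tag{3}$$
This requires $1<s_2\le s_1<2$.

*Theorem 1:* Let $K=2$, let $H$ be invertible, and let $r$ and $G$ be arbitrary.

(a) If $R_0\le R^\star$ and $\rho>\operatorname{tr}\Omega$, then $\mathcal C(R_0)$ and $\mathcal E(R_0)$ are within
$$\epsilon_N=-\log\Big(1-\frac{\operatorname{tr}\Omega}{\rho}\Big)=O(N).$$

(b) If $R_0<R^\star$ and $A$ has no zero column, then for all sufficiently small $N>0$,
$$C_\Sigma(R_0)=C_\Sigma(0)+R_0 .$$

(c) Let $R_0>R^\star$. If the channel is exceptional, assume also that $R_0\ge\log\frac54$ or $R_0>R^\star+\log\frac{16}{15}$. Then
$$\limsup_{N\to0}\,[C_\Sigma(R_0)-C_\Sigma(0)]<R_0 .$$

In particular, for every such channel and every $R_0\ge\log\frac54$, the region $\mathcal E(R_0)$ is achievable up to a vanishing gap if and only if $R_0\le R^\star$.

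*Theorem 2:* Let $K$ be arbitrary and $H$ invertible. Statements (a)–(c) hold, with no exceptional channels, in each of the following cases:

1. $r=1$, $A=(a_1,\dots,a_K)\ne0$, and $R^\star=\log^+\min_{k:a_k\ne0}|a_k|^2$.
2. $S\succeq I$ and $R^\star=\log\det S$.

Both theorems are proved in Section VI.

## III. A LIMIT ON THE SUM RATE IMPROVEMENT

In information quantities, signals denote blocks of length $n$. For $B\succeq0$, let
$$\tilde Y_B=B^{1/2}V+\tilde Z,$$
where $\tilde Z$ is fresh unit Gaussian noise, independent of $(W,J)$. By sufficiency, an observation of $MV$ in fresh unit noise is equivalent to $\tilde Y_{M^*M}$. In particular, the matrices $B$ of independent observations add.

Set $L=K\log(\rho/K)-\log\det\Omega$. For $B\succ0$, the Gaussian entropy bound and the arithmetic-geometric mean inequality give
$$\begin{aligned}\tfrac1nI(V;\tilde Y_B)&\le\log\det B+\log\det(Q_V+B^{-1})\\&\le L+\log\det B+K\log\Big(1+\frac{\operatorname{tr}(\Omega B^{-1})}{\rho}\Big).\end{aligned} \tag{4}$$
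Zero-forcing dirty-paper coding [17] gives
$$C_\Sigma(0)\ge L\quad\text{for large }\rho. \tag{5}$$
This also follows from Theorem 3 below, with $R_0=0$, $F=I$ and $Q=\rho\Omega^{-1}/K$.

The pair $(Y,Y_r)$ is a Gaussian observation of $V$ with matrix $I+S$. The cut around the source, together with (4) and (5), therefore yields
$$\limsup_{N\to0}\,[C_\Sigma(R_0)-C_\Sigma(0)]\le\log\det(I+S)$$
for every $R_0$. Hence the statement of [1] cannot hold for $R_0>\log\det(I+S)$.

The difficulty can be seen in [1, Sec. III]. There, user one's output is used to recover the second stream by dividing by the cross gain $h_1^*v_2$. However, a sum rate within a constant of capacity requires both users to have signal-to-interference-plus-noise ratio of order $1/N$. This forces $|h_1^*v_2|^2=O(N)$, so the error in the recovered stream does not vanish.

## IV. RELAYING THROUGH THE DITHER

For an $r\times K$ matrix $M$, define
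$$\Gamma(M)=\log\max\Big\{1,\ \det M^*M,\ \sup_w\min_{k:(w^*M)_k\ne0}|(w^*M)_k|^2\Big\}. \tag{6}$$
The supremum is over $\|w\|\le1$ with $w^*M\ne0$, and is omitted if $M=0$.

*Theorem 3:* Let $F$ and $Q\succ0$ be $K\times K$ matrices with $\operatorname{tr}(\Omega FQF^*)\le\rho$. Write $Q=T\operatorname{diag}(p_k)T^*$, with $T$ unit lower triangular, and put
$$\nu_k=1+[(F-I)Q(F-I)^*]_{kk}.$$
Suppose that $p_k\ge\nu_k$ for all $k$, and that
$$R_0\le\Gamma\big(AF\operatorname{diag}(\sqrt{\nu_k})\big). \tag{7}$$
Then the rates $R_k=\log(p_k/\nu_k)+\Delta_k$ lie in $\mathcal C(R_0)$ whenever $\Delta_k\ge0$ and $\sum_k\Delta_k\le R_0$.

*Proof:* We send private messages, together with a message $j$ of rate $R<R_0$ that all users learn. The bits of $j$ can be divided among the users at will. If $R_0=0$, then $j$ takes one value and the relay is idle.

When $R_0>0$, the second or third term of (6), evaluated at the matrix in (7), exceeds $2^R$. If the third does, fix a $w$ that shows this, and let $a=w^*AF$. Put $b_k=a_k$ when $a_k\ne0$. In all other cases put $b_k=1$.

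Fix $\delta>0$ and let $t_k=\min\{p_k,(1+\delta)\nu_k\}$. From a single chain given by Lemma 1, take
$$\Lambda_k^s=b_k^{-1}\Lambda(|b_k|^2p_k)\ \subseteq\ \Lambda_k=b_k^{-1}\Lambda(|b_k|^2t_k).$$
Multiplication by a nonzero complex number is a rotation and a scaling. These lattices therefore have the properties listed after Lemma 1, with parameters $p_k$ and $t_k$.

*Encoding:* For each $j$ and $k$, draw an independent dither $d_k(j)$, uniform on the Voronoi cell of $\Lambda_k^s$. The private message of user $k$ is a coset of $\Lambda_k^s$ in $\Lambda_k$, with representative $\lambda_k$. Its rate is $\log(p_k/t_k)+o(1)$. For $k=1,\dots,K$, compute
$$U_k=\Big[\lambda_k+d_k(j)-\sum_{l<k}T_{kl}U_l\Big]\bmod\Lambda_k^s .$$
Let $\bar V=TU$, and send $V=F\bar V$. By construction,
$$\bar V_k\in\lambda_k+d_k(j)+\Lambda_k^s\subseteq d_k(j)+\Lambda_k. \tag{8}$$
Given the messages and the earlier $U_l$, the vector $U_k$ is uniform on its Voronoi cell. Thus the $U_k$ are independent and have mean zero. The expected value of $\operatorname{tr}(\Omega Q_V)$ is then at most $\rho+o(1)$.

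*Decoding at the relay:* Suppose first that the third term of (6) is used. Let $t_0=\min_{k:a_k\ne0}|a_k|^2t_k$, so that $t_0>2^R$. Every $a_k\Lambda_k$ lies in $\Lambda(t_0)$. By (8),
$$w^*Y_r-\sum_ka_kd_k(j)\in w^*Z_r+\Lambda(t_0).$$
Choose a ball $\mathcal B$ of volume $(\pi e)^n2^{o(n)}$ that contains $w^*Z_r$ with probability tending to one. The relay looks for a unique $j'$ such that
$$w^*Y_r-\sum_ka_kd_k(j')\in\mathcal B+\Lambda(t_0).$$
For $j'\ne j$, the sum of dithers is uniform modulo $\Lambda(t_0)$ and independent of $Y_r$. Such a $j'$ passes the test with probability at most $t_0^{-n}2^{o(n)}$. The union bound shows that the relay finds $j$ with probability tending to one.

If the second term of (6) is used, then $AF$ has full column rank. Applying its pseudoinverse gives $\bar V$ in Gaussian noise of covariance $(F^*SF)^{-1}$. The relay runs the same test modulo $\Lambda_1\times\dots\times\Lambda_K$, using a noise ellipsoid of volume $(\pi e)^{nK}\det(F^*SF)^{-n}2^{o(n)}$. It succeeds because $2^R<\det(F^*SF)\prod_kt_k$.

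In both cases the relay forwards its estimate of $j$.

*Decoding at the users:* If $t_k=p_k$, user $k$ has no private message. Otherwise it subtracts $d_k(j)$ and decodes to the nearest point of $\Lambda_k$. By (8), it finds the correct coset unless
$$E_k=[(F-I)TU]_k+Z_k$$
leaves the Voronoi cell of $\Lambda_k$.

We bound this event as in [13]. By the volume and radius estimates after Lemma 1, the density of $U_l$ is at most $2^{o(n)}$ times that of $\mathcal{CN}(0,p_lI)$. Hence the density of $E_k$ is at most $2^{o(n)}$ times that of $\mathcal{CN}(0,\nu_kI)$. Since $t_k>\nu_k$, the error probability tends to zero.

*Fixing the dithers:* Let $\xi_n\to0$ be a positive upper bound on the mean error probability. Some choice of dithers satisfies
$$\operatorname{tr}(\Omega Q_V)+P_e/\sqrt{\xi_n}\le\rho+o(1).$$
This code has vanishing error probability $P_e$. Appending $o(n)$ zeros restores the power constraint. Finally, let $\delta\to0$ and $R\to R_0$. ∎

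### A. Approaching the Capacity Region

*Corollary 1:* If $R_0\le\Gamma(A)$ and $\rho>\operatorname{tr}\Omega$, then $\mathcal C(R_0)$ and $\mathcal E(R_0)$ are within $\epsilon_N$.

*Proof:* Take a point in either region. The cut-set bound gives a feasible $Q_V$ such that
$$\sum_{k\in\mathcal K}R_k\le R_0+\log\det(I+Q_V)_{\mathcal K} \tag{9}$$
for every nonempty set $\mathcal K$ of users. The subscript denotes a principal submatrix.

Let $\beta=1-\operatorname{tr}\Omega/\rho$ and $Q=I+\beta Q_V$. Then
$$\operatorname{tr}(\Omega Q)\le\rho,\qquad Q\succeq I,\qquad Q\succeq\beta(I+Q_V).$$
Define $f(\emptyset)=0$ and $f(\mathcal K)=R_0+\log\det Q_{\mathcal K}$ otherwise. This function is submodular, and it is nondecreasing because $Q\succeq I$.

Put $R_k'=\max\{R_k-\epsilon_N,0\}$. Applying (9) to those users in $\mathcal K$ with $R_k'>0$ gives $\sum_{k\in\mathcal K}R_k'\le f(\mathcal K)$. Thus $R'$ lies in the polymatroid of $f$, and is dominated by a convex combination of its greedy vertices [20].

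For each ordering of the users, the greedy vertex is $(R_0+\log p_1,\log p_2,\dots,\log p_K)$, where $p_k\ge1$ are the pivots of $Q$ in that order. Theorem 3 with $F=I$ places this vertex in $\mathcal C(R_0)$. The same theorem with zero link rate shows that it is in $\mathcal E(R_0)$. Both regions are convex and closed under lowering rates, so both contain $R'$. ∎

### B. Achieving the Sum Capacity Exactly

*Corollary 2:* If $\Gamma(AM)\ge R_0$ for all $M$ in a neighborhood of $I$, then $C_\Sigma(R_0)=C_\Sigma(0)+R_0$ for all sufficiently large $\rho$.

*Proof:* Let $D$ maximize $\det(\Omega+D)$ over nonnegative diagonal matrices of trace $\rho$. On the diagonal matrices of trace one in this cone, $\det(\Omega/\rho+D')$ converges uniformly to $\det D'$, whose unique maximizer is $I/K$. Hence $D/\rho\to I/K$.

For large $\rho$ the maximizer is therefore interior. The Lagrange conditions give a $\mu$ with
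$$[(\Omega+D)^{-1}]_{kk}=1/\mu\quad\text{for all }k,$$
and $\mu/\rho\to1/K$. Put $C^\circ=\log\det(\Omega+D)-\log\det\Omega$.

For the upper bound we use Sato's argument [21]. Give the users' noises the joint covariance $\Sigma=\mu(\Omega+D)^{-1}$, keeping them independent of $Z_r$. Since $\Sigma$ has unit diagonal, no user's error probability changes. Moreover,
$$\operatorname{tr}\big(\Omega(Q_V+\Sigma)\big)\le\rho+K\mu-\operatorname{tr}(D\Sigma)=K\mu .$$
Thus $\frac1nI(V;Y)\le\log(\mu^K/\det\Omega)-\log\det\Sigma=C^\circ$. It follows that $C_\Sigma(R_0)\le C^\circ+R_0$.

For the lower bound, take
$$F=(\Omega+D)^{-1}D,\qquad Q=\mu(\Omega^{-1}+D^{-1}).$$
Direct multiplication gives
$$\Omega FQF^*=D\Sigma,\qquad (F-I)Q(F-I)^*=\mu D^{-1}-\Sigma .$$
The power is therefore $\rho$, and $\nu_k=\mu/D_{kk}$. Since $Q\succeq\operatorname{diag}(\nu_k)$, we have $p_k\ge\nu_k$. Also $F\to I$ and $\nu_k\to1$, so (7) holds for large $\rho$. Theorem 3 achieves the sum rate
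$$\log\det Q-\sum_k\log\nu_k+R_0=C^\circ+R_0 .$$
The same argument with zero link rate gives $C_\Sigma(0)=C^\circ$. ∎

## V. WHAT FULL GAIN REQUIRES

Assume throughout this section that
$$\limsup_{N\to0}\,[C_\Sigma(R_0)-C_\Sigma(0)]\ge R_0. \tag{10}$$
By (5) and Fano's inequality, there is a sequence of codes with $\rho\to\infty$ such that
$$\tfrac1nH(W)\ge L+R_0-o(1),\qquad \tfrac1nH(W_k|J,Y_k)=o(1). \tag{11}$$
Here $n$ is chosen sufficiently large for each $\rho$, and all $o(\cdot)$ terms refer to this sequence. The second relation remains true when $Y_k$ is replaced by $V_k$ plus any white unit Gaussian noise independent of $(W,J)$.

For $B\succ0$, define
$$\phi(B)=\limsup\tfrac1nH(W|J,\tilde Y_B).$$
Call a matrix $T$ *successive* if it is unit lower triangular under some ordering of the users.

*Theorem 4:* Under (10), the following hold.

1. The function $\phi$ is finite, convex and nonincreasing, and $\phi(B)+\log\det B$ is nondecreasing.
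2. $R_0\le\log\det B+\phi(B)$ for every positive definite $B\succeq S$.
3. $\phi(T^*T)=0$ for every successive $T$.

*Proof:*

*Part 1:* We have
$$H(W|J,\tilde Y_B)=H(W|J)-I(V;\tilde Y_B|J).$$
Lemma 3, applied for each value of $J$, makes this convex in $B$. Convexity is preserved by the upper limit.

Let $B'\succeq B$. Then $\tilde Y_{B'}$ is equivalent to the pair $(\tilde Y_B,\tilde Y_{B'-B})$ with independent noises. Passing from $B$ to $B'$ lowers the equivocation by
$$0\le I(V;\tilde Y_{B'-B}|J,\tilde Y_B)\le n\log\frac{\det B'}{\det B}.$$
For the upper bound, subtract $(B'-B)^{1/2}B^{-1/2}\tilde Y_B$ from $\tilde Y_{B'-B}$ and drop the conditioning. Only Gaussian noise remains.

This proves both monotonicity statements. Since $\phi(I)=0$ by (11), comparison with $B+I$ shows that $\phi(B)$ is finite. Being finite and convex on an open set, $\phi$ is also continuous.

*A consequence of full gain:* Fix $\eta>0$, let $O=\tilde Y_{\eta I}$, and put
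$$\gamma_k=\tfrac1nI(V_k;Y_k|W_k,J,O).$$
Start from
$$H(W)\le I(W;J)+I(W;O|J)+\sum_kH(W_k|J,O).$$
The three kinds of terms satisfy
$$\begin{aligned}
I(W;J)&\le nR_0-H(J|W),\\
I(W;O|J)&\le I(V;O)\le n(L+K\log\eta)+o(n),\\
H(W_k|J,O)&\le I(W_k;Y_k|J,O)+o(n)\\
&=I(V_k;Y_k|J,O)-n\gamma_k+o(n)\\
&\le n\log(1+1/\eta)-n\gamma_k+o(n).
\end{aligned}$$
The second line uses (4), and the third uses (11). The last holds because $Y_k-O_k/\sqrt\eta$ is noise of variance $1+1/\eta$. Adding these bounds and comparing with (11) gives
$$\tfrac1nH(J|W)+\sum_k\gamma_k\le K\log(1+\eta)+o(1). \tag{12}$$

*Part 2:* The quantity $H(J|W)=H(J|AV)$ does not depend on $\eta$. By (12), it is $o(n)$. Lemma 2, in real dimension $2rn$, then gives $H(J|Y_r')=o(n)$, where $Y_r'$ is a copy of $Y_r$ with fresh noise.

If $B\succeq S$, then $AB^{-1/2}$ is a contraction. Such a copy can therefore be produced from $\tilde Y_B$ by applying this matrix and adding independent noise. Thus $H(J|\tilde Y_B)=o(n)$. Substituting this, (4) and (11) into
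$$H(W)\le I(V;\tilde Y_B)+H(J|\tilde Y_B)+H(W|J,\tilde Y_B)$$
proves Part 2.

*Part 3:* Order the users so that $T$ is lower triangular. We want to decode the messages one at a time and cancel their signals. Under dirty-paper coding, $W_k$ need not determine $V_k$. However, (12) shows that little further information is needed.

Choose $\theta\in(0,1)$ small enough that $v_k=1-\theta\sum_{l<k}|T_{kl}|^2>0$ for all $k$. With fresh independent unit noises, define
$$Y_k'=(TV)_k+\sqrt{v_k}\,Z_k',\qquad \hat V_k=V_k+\sqrt\theta\,Z_k''.$$
Let
$$\mathcal G_k=(J,O,Y',W_1,\hat V_1,\dots,W_k,\hat V_k),\qquad \mathcal G_0=(J,O,Y').$$
The signal $Y_k'-\sum_{l<k}T_{kl}\hat V_l$ equals $V_k$ plus unit Gaussian noise independent of $(W,J)$. Hence $H(W_k|\mathcal G_{k-1})=o(n)$ by (11). Consequently,
$$\begin{aligned}
H(W|\mathcal G_{k-1})-H(W|\mathcal G_k)
&=H(W_k|\mathcal G_{k-1})+h(\hat V_k|\mathcal G_{k-1},W_k)-h(\sqrt\theta Z_k'')\\
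&\le I(V_k;\hat V_k|W_k,J,O)+o(n)\\
&\le n\gamma_k/\theta+o(n).
\end{aligned}$$
The last step compares the scalar SNRs $1/\theta$ and $1$. Mutual information vanishes at zero SNR and is concave by Lemma 3.

Sum over $k$, use $H(W|\mathcal G_K)=0$, and apply (12). This gives
$$\phi\big(\eta I+T^*\operatorname{diag}(1/v_k)T\big)\le\frac K\theta\log(1+\eta).$$
Let $\eta\to0$ and then $\theta\to0$. Continuity yields $\phi(T^*T)=0$. ∎

*Corollary 3:* Assume (10). Let $T$ be successive and let $B=T^*\operatorname{diag}(m_k)T$, with $m_k\ge0$. If $B=S$, then
$$R_0\le\sum_k\log^+m_k. \tag{13}$$
If $B\succ0$, then
$$\phi(B)\le\sum_k\log^+(1/m_k). \tag{14}$$

*Proof:* The matrix $B'=T^*\operatorname{diag}(\max\{1,m_k\})T$ dominates both $B$ and $T^*T$. Parts 1 and 3 of Theorem 4 give $\phi(B')=0$. Part 2, applied to $B'$, gives (13). The monotonicity of $\phi+\log\det$ gives (14). ∎

## VI. EVALUATING THE THRESHOLD

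### A. Two Users

*Proof of Theorem 1:* Changing the phase of $V_2$ and $Y_2$, we may assume that $S_{12}=c$. For $x\in\mathbb C^2$,
$$x^*Sx=q|x_1|^2+s_2\,|x_2+(c/s_2)x_1|^2. \tag{15}$$

*Parts (a) and (b):* A row $a$ equals $w^*A$ for some $\|w\|\le1$ exactly when $a^*a\preceq S$. By (15), the row $(\sqrt q,0)$ qualifies. It contributes $q$ to (6).

If $c\ge s_2>0$, then (15) also permits the row $(c/\sqrt{s_2},\sqrt{s_2})$. It contributes $s_2=\tau$.

If $c<s_2$, then
$$\tau=c+\frac{(s_1-c)(s_2-c)}{s_1+s_2-2c}\in[c,s_2]. \tag{16}$$
The Cauchy–Schwarz inequality gives
$$x^*Sx=c|x_1+x_2|^2+(s_1-c)|x_1|^2+(s_2-c)|x_2|^2\ge\tau|x_1+x_2|^2 .$$
So the row $\sqrt\tau\,(1,1)$ qualifies, and it contributes $\tau$.

Thus $\Gamma(A)\ge R^\star$ for every $A$, and Corollary 1 proves (a).

Formula (2) is continuous in $S$ wherever $s_2>0$. At $c=s_2$, this follows from (16). Under the assumptions of (b), we therefore have $\Gamma(AM)>R_0$ for all $M$ near $I$, and Corollary 2 applies.

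*Part (c):* We assume (10) and bound $R_0$. Let $m=\max\{1,c\}$.

Suppose first that $s_2\le m$. By (13) and (15),
$$R_0\le\log^+q+\log^+s_2=\log\max\{1,q,s_2,\det S\}.$$
Either $s_2\le1$ or $s_2=\tau$. Hence $R_0\le R^\star$.

Now suppose that $s_2>m$. Then $S$ is a convex combination of
$$B_1=\begin{bmatrix}s_1+s_2-m&c\\c&m\end{bmatrix},\qquad 
B_2=\begin{bmatrix}m&c\\c&s_1+s_2-m\end{bmatrix}.$$
Each has the form required in Corollary 3, with the two matrices using opposite user orders. In both, the diagonal factors are $m\ge1$ and
$$u=s_1+s_2-m-c^2/m .$$
Here $u>0$, because $s_1+s_2>2m\ge m+c^2/m$. By (14) and convexity, $\phi(S)\le\log^+(1/u)$. Part 2 of Theorem 4 now gives
$$R_0\le\log\det S+\log^+(1/u). \tag{17}$$

If $u\ge1$, the right side is $\log\det S$. If $c\ge1$, then $u=s_1+s_2-2c$, and the right side is $\log\max\{\det S,\tau\}$. In both cases $R_0\le R^\star$.

The only remaining case is $c<1<s_2$ with $u<1$, which is exactly (3). Put $t=s_1+s_2-2\in(0,1)$ and $\sigma=s_1+s_2-2c$. Then
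$$u=t+1-c^2>t,\qquad \det S-u=(s_1-1)(s_2-1)\le\frac{t^2}4,\qquad \sigma-u=(1-c)^2. \tag{18}$$
By (17),
$$2^{R_0}\le\frac{\det S}{u}<1+\frac t4<\frac54 .$$

Furthermore, (2) gives $2^{R^\star}\ge\det S/\min\{1,\det S,\sigma\}$, so
$$2^{R_0-R^\star}\le\frac{\min\{1,\det S,\sigma\}}{u}.$$
Suppose that this ratio exceeds $16/15$, and let $z=\sqrt{u/15}$. Then $z<1/4$, and (18) gives $t>2z$ and $1-c>z$. It follows that
$$15z^2=t+1-c^2>4z-z^2 .$$
This forces $z>1/4$, a contradiction.

On an exceptional channel, (10) thus implies both $R_0<\log\frac54$ and $R_0\le R^\star+\log\frac{16}{15}$. On every other channel it implies $R_0\le R^\star$. This proves (c). ∎

### B. More Users

*Proof of Theorem 2:* In case 1, the choice $w=1$ in (6) gives $\Gamma(A)\ge R^\star$. This lower bound is continuous in $A$ when no $a_k$ is zero. Corollaries 1 and 2 give (a) and (b).

For (c), order the users so that $a_K$ has the smallest nonzero modulus. Let $T$ be the identity matrix with its last row replaced by $A/a_K$. Then $T$ is successive and
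$$S=T^*\operatorname{diag}(0,\dots,0,|a_K|^2)T .$$
By (13), condition (10) forces $R_0\le R^\star$.

In case 2, the determinant term of (6) is continuous and gives (a) and (b). Under (10), we have $\phi(S)\le\phi(I)=0$. Part 2 of Theorem 4 gives $R_0\le\log\det S$, which proves (c). ∎

### C. Discussion

The three nontrivial terms of (2) correspond to three ways of finding the dither. The relay can invert its channel, null one user's signal, or form a combination in which the two lattices are nested.

The last option can be the only useful one of the three. For $s_1=s_2=2.1$ and $c=2$, both $\det S$ and $q$ are below one, yet the exact threshold is $\log2.05$. Here successive cancellation alone, through (13), gives the weaker upper bound $\log2.1$. The convexity of $\phi$ closes the gap.

If $G=H$, then $S=I$ and $R^\star=0$. Although this relay sees both signal dimensions, no positive link rate yields the full gain at high SNR.

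## VII. CONCLUSION

For two users and an invertible channel, the enlarged region of [1] is the capacity region to within $O(1/\mathrm{SNR})$ for link rates up to the threshold (2). Strictly below the threshold, when $A$ has no zero column, the sum-capacity gain is exactly $R_0$ above a finite SNR. Beyond the threshold, the full gain is impossible in the high-SNR limit, with one case left undecided. That case consists of the channels (3) at link rates satisfying both $R^\star<R_0\le R^\star+\log\frac{16}{15}$ and $R_0<\log\frac54$. We have not determined the value of the high-SNR gain above the threshold.
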